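# The price of straight trajectories: lower bounds for minimal energy neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized neural ordinary differential equations (ODEs) and rectified flows aim to move every particle along a straight line. We show that this requirement can increase the size of the velocity network superpolynomially. Assuming that one-way functions exist, we construct in every dimension $d\ge2$ smooth target densities that a network of size $\mathrm{poly}(\log 1/\varepsilon)$ generates to Kullback–Leibler (KL) error $\varepsilon$, along trajectories made of two line segments. For the same targets, every velocity field that is uniformly straight to within $\varepsilon$ and has bounded KL error needs superpolynomial size, whatever its depth and whichever transport map it realizes. In particular, no minimizer of the minimal energy objective can be approximated to accuracy $\varepsilon$ by a small network. In the plane, the bound holds even for total variation error close to one. Relative to a random oracle, we prove an unconditional exponential bound in total variation for exactly straight flows in every dimension $d\ge2$. The proofs rest on two regularity theorems for maps whose straight-line interpolation has no collisions, and on the multilinear Kakeya inequality.

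## 1 Introduction

A neural ODE generates samples by moving them along a learned velocity field (Chen et al., 2018). Starting from a point $x$ drawn from a source distribution $\rho$, one solves
$$
\tfrac{d}{dt}X_f(x,t)=f(X_f(x,t),t),\qquad X_f(x,0)=x. \tag{1.1}
$$
The network $f$ is trained so that $T=X_f(\cdot,1)$ pushes $\rho$ forward to a target $\pi$. Many fields do this, and those with straight trajectories are usually preferred because one Euler step integrates them exactly. Straightness is encouraged by penalties (Finlay et al., 2020; Onken et al., 2021) and by iterated rectification (Liu et al., 2023).

Marzouk, Ren and Zech (2025), cited below as MRZ, give an approximation theory for this principle. They add the squared acceleration to the training objective and identify the minimizers as straight-line flows. For $C^k$ densities they approximate one of these minimizers to accuracy $\varepsilon$ by networks of size $O(\varepsilon^{-(d+1)/(k-1)})$. This is a worst-case bound over a smoothness class, where a size polynomial in $1/\varepsilon$ is unavoidable with or without straightness. Deep networks can generate structured targets with far fewer parameters. For such targets the basic question about the regularization is a relative one:

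*If a small neural ODE generates $\pi$, does a small straight one?*

We show that the answer is no. The difficulty is that straight-line transports are far from unique. They include Brenier maps and Knothe–Rosenblatt (KR) maps, but also rotations and arbitrarily oscillating shears. A lower bound must exclude all of them, using only the fact that trajectories of an ODE do not collide.

Our targets place the values of a hash function along a curve. A flow with two segments computes the hash from fine digits of its input. We prove that a straight flow must essentially choose its position on the curve from coarse digits. Running such a flow backward, resampling the fine digits, and running it forward therefore produces a hash collision.

### 1.1 Contributions

- *A separation between one segment and two.* If one-way functions exist, there are targets with two-segment flows of polynomial size for which every nearly straight flow with bounded KL error has superpolynomial size (Theorem 5.2). The bound covers all minimizers of the minimal energy objective and networks of any depth.
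- *Regularity near a curved support.* In every dimension, a straight-line transport into a thin tube around the moment curve is nearly constant on most small cubes, given only a very weak modulus of continuity (Theorem 4.2).
- *Regularity in the plane.* Every planar straight-line transport sends most small squares close to a line (Theorem 4.3). No monotonicity, gradient structure or condition on the target is needed. This extends the planar lower bound to total variation and to positive densities on a square.
- *An unconditional bound.* If a random hash function is available as a gate, the gap is exponential in every dimension, also in total variation (Theorem 6.1).

### 1.2 Related work

MRZ and Marzouk, Ren, Wang and Zech (2024) prove upper bounds under smoothness assumptions. Tsimpos, Ren, Zech and Marzouk (2025) show that reparameterizing time along the same segments can reduce the Lipschitz constant of the velocity exponentially. Tsimpos, Sharp and Marzouk (2026) prove that stochastic processes with independent endpoints cannot induce straight flows for certain multimodal targets. Hertrich et al. (2025) and Pham et al. (2026) study when rectification produces optimal or straight couplings. These works concern conditioning, existence, or a particular algorithm. We know of no earlier separation between the network sizes of straight and unrestricted flows.

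Collision-free transport maps are studied by Nurbekyan et al. (2020). Bianchini and Talamini (2026) obtain rigidity from the injectivity of $x+t\nabla\phi(x)$ for a class of gradient fields.

Hardness is known for particular transports and for learning. Semi-discrete optimal transport is #P-hard (Taşkesen et al., 2023), and autoregressive factorizations can be intractable (Lin et al., 2021). Estimating optimal maps or scores from samples is hard under lattice assumptions (Divol et al., 2022; Song, 2024). Closest in spirit, Gupta et al. (2024) use one-way functions to construct distributions that are easy to sample and hard to condition. Such results do not cover general straight flows, which need not compute conditional distributions or minimize a transport cost.

Several of our tools are standard. The construction uses coupling layers (Dinh et al., 2017) and bit extraction (Bartlett et al., 1998). Finding collisions by resampling is the idea behind accessible entropy (Haitner et al., 2010), and the random subset argument in Section 6 follows De et al. (2010).

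## 2 Preliminaries

### 2.1 Notation and definitions

**Sets and constants.** The dimension $d\ge2$ is fixed. We write $|x|$ for the maximum norm, $B(x,R)$ for its closed balls, and $|E|$ for Lebesgue measure. Put $Q=[0,1]^d$ and $\Omega=[-2,2]^d$. An *$\eta$-cube* is a closed cube of the grid of mesh $\eta$ in $Q$. Constants $C,c>0$ depend only on $d$ unless stated otherwise.

**Flows.** Velocity fields are defined on $\mathbb R^d\times[0,1]$, continuous, and uniformly Lipschitz in space. Thus $T=X_f(\cdot,1)$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. The source $\rho$ is uniform on $Q$.

**Divergences.** Total variation is normalized so that $1-\mathrm{TV}(\mu,\nu)$ is the mass of the minimum $\mu\wedge\nu$. We use the inequality (Tsybakov, 2009, Lemma 2.6)
$$
1-\mathrm{TV}(\mu,\nu)\ge\tfrac12e^{-\mathrm{KL}(\mu\|\nu)}. \tag{2.1}
$$

**Networks.** A network of size $S$ is a feedforward network of any depth with at most $S$ units and nonzero weights, all weights being bounded by $2^S$. Its activations are the ReLU and the clipped square $\min\{1,\max\{0,u\}\}^2$. By polarization, such networks multiply bounded numbers exactly.

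### 2.2 Problem setup

The minimal energy objective of MRZ, written in the generative direction, is
$$
J(f)=\mathrm{KL}(T_\sharp\rho\,\|\,\pi)+\int_Q\mathcal R_f(x)\,dx,\qquad
\mathcal R_f(x)=\int_0^1\big\|\partial_t^2X_f(x,t)\big\|_2^2\,dt .
$$

**Definition 2.1.** A field $f$ is *$\varepsilon$-straight* if
$$
|f(X_f(x,t),t)-(T(x)-x)|\le\varepsilon\qquad\text{for all }x\in Q,\ t\in[0,1].
$$
It is *straight* if it is $0$-straight.

By Cauchy–Schwarz and continuity, $f$ is $\varepsilon$-straight whenever $\mathcal R_f\le\varepsilon^2$ almost everywhere. In particular, $J(f)=0$ implies that $f$ is straight. The networks that MRZ construct to make $J$ small are $O(\varepsilon)$-straight, since their acceleration estimates are uniform in $x$.

We measure size in a way that does not depend on an architecture.

**Definition 2.2.** The quantity $\mathrm{cost}_\varepsilon(f)$ is the least size of a Boolean circuit with the following property. It reads $(z,t)$ rounded down to a fixed number of binary places. Whenever $z\in X_f(Q,t)\cap\Omega$, it returns a fixed-point vector within $\varepsilon$ of $f(z,t)$. Input and output bits count as gates.

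**Lemma 2.3.** *Let $f$ be $\varepsilon$-straight.*

*(a) If a network of size $S$ is within $\varepsilon/2$ of $f$ along the trajectories starting in $Q$, then $\mathrm{cost}_\varepsilon(f)\le\mathrm{poly}(S,\log1/\varepsilon)$.*

*(b) If $\mathrm{cost}_\varepsilon(f)\le S$, then $|T(x)-T(x')|\le8\varepsilon+2^{-S}$ for $x,x'\in Q$ with $|x-x'|\le2^{-S}$.*

*(c) There are maps $T^s:Q\to\mathbb R^d$, jointly continuous in $x$ and $s>0$, such that*
$$
|T^s-T|\le\varepsilon\quad\text{and}\quad x\mapsto x+sT^s(x)\ \text{is injective}. \tag{2.2}
$$

*Proof.* (a) On $\Omega\times[0,1]$, the values of all units and the amplification of rounding errors are bounded by $2^{O(S^2)}$. Fixed-point arithmetic with $O(S^2+\log1/\varepsilon)$ places therefore suffices.

(b) At $t=0$ the output of the circuit is constant on half-open dyadic cubes of side $2^{-S}$. Hence $T(x)-x$ oscillates by at most $4\varepsilon$ on their closures. The points $x,x'$ lie in two such closed cubes that intersect.

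(c) Put $t=s/(1+s)$ and define $T^s$ by $X_f(x,t)=(1-t)x+tT^s(x)$. Integrating the inequality in Definition 2.1 gives $|T^s-T|\le\varepsilon$. The map $x+sT^s(x)=(1+s)X_f(x,t)$ is injective by uniqueness for (1.1). ∎

Part (a) holds with the same proof for the bounded-depth ReLU$^2$ networks of MRZ.

**Assumption 2.4.** One-way functions exist. That is, some polynomial-time computable function cannot be inverted on uniform inputs by polynomial-size circuits, except with negligible probability.

We use only the following consequence, derived in Appendix A.

**Lemma 2.5.** *Under Assumption 2.4, for every integer $K\ge1$ there are polynomial-time computable functions $H:\{0,1\}^m\to\{0,1\}^n$, for an infinite sequence of $n$ and with $Kn\le m\le4Kn$, with the following property. Given a uniform $r$, polynomial-size randomized circuits find $r'\ne r$ with $H(r')=H(r)$ only with probability $n^{-\omega(1)}$.*

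## 3 Target distributions and their flows

### 3.1 Construction

Fix an integer $L\ge4d^2+3$ that is also large enough for Theorem 4.3, and put $K=dL+1$. Let $H:\{0,1\}^m\to\{0,1\}^n$ with $Kn\le m\le4Kn$. We identify strings with integers and assume throughout that $n$ is large. Set
$$
N=2^n,\qquad M=2^m,\qquad \eta=N^{-L},\qquad \delta=M^{-1},\qquad \varepsilon=M^{-3}.
$$
Thus $\varepsilon\ll\delta\ll\eta$, $\log(1/\varepsilon)=\Theta(n)$, and $M\ge N\eta^{-d}$.

For $0\le r<M$, let $I_r=[(r+1/N)/M,\ (r+1-1/N)/M]$. Let $g:\mathbb R\to[0,1]$ be any Lipschitz function equal to $H(r)/N$ on each $I_r$. Define $\Psi=\Psi_2\circ\Psi_1$, where
$$
\Psi_1(x)=(g(x_2)+\delta x_1,\ x_2,\dots,x_d),\qquad
\Psi_2(z)=(z_1,\ z_1^2+\delta z_2,\dots,z_1^d+\delta z_d).
$$
The measure $\nu=\Psi_\sharp\rho$ has constant density $\delta^{-d}$ on $\Psi(Q)$. With the moment curve $\gamma(a)=(a,a^2,\dots,a^d)$, this set lies in the interior of the tube
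$$
\Gamma=\{y:\ |y_1|\le1+2\delta,\ |y-\gamma(y_1)|\le2\delta\}\subset\Omega .
$$

Define the disjoint *pieces* $P_r=\Psi(\{x\in Q:x_2\in I_r\})$ and the *clusters* $Y_h=B(\gamma(h/N),2^d\delta)$ for $0\le h<N$. Then
$$
P_r\subset Y_{H(r)},\qquad \nu(P_r)=(1-2/N)/M. \tag{3.1}
$$
The index of a piece can be read off from its points. Since $M\varepsilon/\delta=1/M\ll1/N$,
$$
D(y):=\lfloor M(y_2-y_1^2)/\delta\rfloor=r\qquad\text{whenever }\operatorname{dist}(y,P_r)\le10\varepsilon. \tag{3.2}
$$

To obtain smooth targets, choose a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $\Gamma$, equals one on $\Psi(Q)$, and satisfies $\int\chi\le(1+\varepsilon/2)\delta^d$. Let $\pi^\Gamma$ and $\pi^\Omega$ have densities proportional to $\chi+\varepsilon^2\delta^d$ on $\Gamma$ and $\Omega$, respectively. Each density is smooth and strictly positive on its support. We write $\pi$ for either target. Since $\pi\ge\nu/(1+\varepsilon)$,
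$$
\mathrm{KL}(\nu\|\pi)\le\varepsilon,\qquad \mathrm{TV}(\nu,\pi)\le\varepsilon. \tag{3.3}
$$

### 3.2 Two-segment flows and existence of minimizers

**Proposition 3.1.** *If $H$ has circuits of size $\mathrm{poly}(n)$, then $g$ can be chosen so that $\Psi|_Q$ is the time-one map of a network $F$ of size $\mathrm{poly}(n)$. Every trajectory of $F$ starting in $Q$ consists of two line segments.*

*Proof.* Let $\mathrm{clip}(u)=\min\{1,\max\{0,u\}\}$. Starting from $w_0=x_2$, compute
$$
b_i=\mathrm{clip}\big(NM(w_{i-1}-\tfrac12)\big),\qquad w_i=2w_{i-1}-b_i,\qquad 1\le i\le m.
$$
For $x_2\in I_r$, the $b_i$ are exactly the bits of $r$. Simulate the circuit for $H$ using $\mathrm{NAND}(a,b)=1-\max\{0,a+b-1\}$, form $H(r)/N$, and clip the result. This defines $g$.

Let $\lambda_1,\lambda_2$ be hat functions supported on $[0,\frac12]$ and $[\frac12,1]$, each with integral $\log(1/\delta)$. On $\Omega\times[0,1]$, the field
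$$
F(z,t)=\lambda_1(t)\Big(\frac{g(z_2)}{1-\delta}-z_1\Big)e_1+\lambda_2(t)\sum_{j=2}^d\Big(\frac{z_1^j}{1-\delta}-z_j\Big)e_j
$$
is a network of size $\mathrm{poly}(n)$. On each half of the time interval, the moving coordinates solve linear equations with a common rate. The point $x$ therefore travels along a segment to $\Psi_1(x)$ and then along a segment to $\Psi(x)$. Both segments lie in $\Omega$. ∎

The lower bounds will not be vacuous, because straight flows to these targets exist.

**Proposition 3.2.** *For either target, there is a straight field $f$ with $J(f)=0$.*

*Proof.* The KR map between smooth positive densities on boxes is smooth up to the boundary and triangular, with positive diagonal derivatives (MRZ, Section 4.2). This gives a transport $T$ to $\pi^\Omega$. The tube $\Gamma$ is the image of a box under $y\mapsto(y_1,y_2+y_1^2,\dots,y_d+y_1^d)$. Composing a KR map with this shear gives a transport to $\pi^\Gamma$ with the same properties.

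The maps $T_t=(1-t)\,\mathrm{id}+tT$ are triangular with diagonal derivatives bounded below. By back substitution, $(x,t)\mapsto(T_t(x),t)$ is bi-Lipschitz on $Q\times[0,1]$. Hence $f(T_t(x),t)=T(x)-x$ defines a Lipschitz field, which we extend to $\mathbb R^d\times[0,1]$. ∎

## 4 Regularity of straight-line transports

In this section $f$ is $\varepsilon$-straight. Neither $H$ nor the target densities play any role.

### 4.1 Transports into a curved tube

Suppose that $T(Q)\subset\Gamma$, and let $u$ be the first component of $T$. Write
$$
T^s=\gamma(u)+e^s,\qquad |e^s|\le3\delta .
$$
All levels of $u$ considered below lie in $[-1-2\delta,1+2\delta]$. The first step shows that a ball in a sublevel set of $u$ can slide a distance much larger than its radius.

**Lemma 4.1.** *Let $a<b$. Suppose that $u\le a$ on $B(x,R)$, that $12\delta s\le R$, and that $B(x,R+8s)\subset Q$. Then*
$$
u<b\quad\text{on}\quad B\big(x-\sigma(\gamma(b)-\gamma(a)),\,R/2\big)\qquad\text{for all }\sigma\in[0,s].
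$$

*Proof.* The union of these balls is connected and contains $x$, so it suffices to show that $u\ne b$ on it. Suppose that $u(y)=b$ for a point $y$ of the ball with parameter $\sigma$. Then $\sigma>0$. Define the continuous map
$$
V(z)=\gamma(\min\{u(z),a\})+e^\sigma(z).
$$
Both $V$ and $T^\sigma$ take values in $\Omega$. Hence $z\mapsto y+\sigma(T^\sigma(y)-V(z))$ maps $B(y,4\sigma)\subset Q$ into itself. By Brouwer's theorem it has a fixed point $z$.

If $u(z)\le a$, then $z\ne y$ and $V(z)=T^\sigma(z)$. This gives $z+\sigma T^\sigma(z)=y+\sigma T^\sigma(y)$, contradicting (2.2). If $u(z)>a$, then
$$
z=y+\sigma(\gamma(b)-\gamma(a))+\sigma(e^\sigma(y)-e^\sigma(z)).
$$
Thus $|z-x|\le R/2+6\delta\sigma\le R$, which forces $u(z)\le a$, again a contradiction. ∎

**Theorem 4.2.** *Suppose that $T(Q)\subset\Gamma$ and that $|T(x)-T(x')|\le\delta$ for $x,x'\in Q$ with $|x-x'|\le2^{-N}$. Then the $\eta$-cubes on which $u$ oscillates by more than $1/(2N)$ have total volume at most $C/N$.*

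The hypothesis concerns the scale $2^{-N}$, while the conclusion concerns the much larger scale $N^{-L}$.

*Proof.* Put $\theta=1/(10N)$ and $\tau=\theta/(dN)$.

**Step 1: from a ball to a parallelepiped.** Let $A_a$ be the matrix with columns $\gamma(a+j\tau)-\gamma(a+(j-1)\tau)$, $1\le j\le d$. Its entries are bounded by $4$. Vandermonde's formula gives $|\det A_a|\ge\tau^{d(d+1)/2}$, so
$$
\|A_a^{-1}\|\le CN^{2d^2}. \tag{4.1}
$$
Apply Lemma 4.1 once for each column. If $u\le a$ on $B(x,R)$, $12\delta s\le2^{-d}R$ and $B(x,R+8ds)\subset Q$, we obtain
$$
u\le a+d\tau\quad\text{on}\quad x-A_a[0,s]^d. \tag{4.2}
$$

**Step 2: growing the ball.** For $a\in\theta\mathbb Z$, let $Z_a$ be the union of the $\eta$-cubes that have distance at least $10d/N$ from $\partial Q$ and contain both a point with $u\le a$ and a point with $u>a+3\theta$. The distance condition keeps all balls used below inside $Q$.

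Fix $x_0\in Z_a$. By hypothesis, $u\le a+\theta$ on a ball of radius $2^{-N}$ centered within $\eta$ of $x_0$.

Given a ball of radius $R\le\eta$ in a sublevel set, use (4.2) with $s=CN^{2d^2}R$. This is allowed because $\delta\le N^{-L}$. By (4.1), the parallelepiped contains a ball of radius $2R$ if $C$ is large enough. We have thus doubled the radius, raised the level by $d\tau$, and moved the center by at most $CN^{2d^2}R$. After at most $N$ doublings we reach a point $\tilde x$ with
$$
u\le a+2\theta\ \text{ on }B(\tilde x,\eta),\qquad |\tilde x-x_0|\le CN^{2d^2}\eta .
$$

**Step 3: disjoint translates.** Apply (4.2) to this ball with $s=1/N$. Writing $A=A_{a+2\theta}$, we get $u\le a+3\theta$ on $\tilde x-A[0,1/N]^d$. The vector $v=A(1,\dots,1)^\top$ depends only on $a$.

For $0\le\sigma\le1/(2N)$, the parallelepiped contains $B(\tilde x-\sigma v,\sigma/\|A^{-1}\|)$. Consequently there is $\sigma_0=CN^{4d^2}\eta$ such that
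$$
u\le a+3\theta\ \text{ on }B(x_0-\sigma v,\eta)\qquad\text{for }\sigma_0\le\sigma\le1/(2N).
$$
For these $\sigma$, the point $x_0-\sigma v$ is not in $Z_a$. The translates $Z_a-j\sigma_0v$, $0\le j\le1/(2N\sigma_0)$, are therefore disjoint subsets of $Q$. It follows that $|Z_a|\le2N\sigma_0$.

A cube on which $u$ oscillates by more than $5\theta=1/(2N)$ either lies within $C/N$ of $\partial Q$ or belongs to one of at most $CN$ sets $Z_a$. The total volume of such cubes is at most $C/N+CN^{4d^2+2}\eta\le C/N$. ∎

### 4.2 Planar transports

In the plane no condition on the range is needed. An oscillating shear $(x_1,x_2)\mapsto(x_1,x_2+\phi(x_1))$ is straight and can spread every small square along a line. The next theorem shows that spreading in two directions is rare.

**Theorem 4.3.** *Let $d=2$, and let $L$ exceed a suitable absolute constant. Outside a family of $\eta$-squares of total area at most $C/N$, any three points $x^1,x^2,x^3$ of one $\eta$-square whose images lie in $\Omega$ satisfy*
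$$
\big|\det\big(T(x^2)-T(x^1),\ T(x^3)-T(x^1)\big)\big|<N^{-3}. \tag{4.3}
$$

*Proof.* Put $\omega=N^{-4}$ and $R_0=N^{-5}$.

**Step 1: long paths on which $T$ is nearly constant.** Call $x\in Q$ *expanding* if $T(x)\in\Omega$ and $T(B(x,R_0))\supset B(T(x),\omega)$. Since $T$ is injective, a disjoint family of balls $B(x,R_0)$ with expanding centers has at most $C\omega^{-2}$ members. Taking a maximal family shows that the squares containing an expanding point have total area at most $CR_0^2\omega^{-2}\le C/N$. Discard these squares and those within $R_0$ of $\partial Q$.

Let $x$ lie in a remaining square, with $T(x)\in\Omega$. Some $y\in B(T(x),\omega)$ is not in $T(B(x,R_0))$. The preimage of the segment $[T(x),y]$, stopped when it first meets $\partial B(x,R_0)$, is a path in $Q$ from $x$ on which $|T-T(x)|\le\omega$.

**Step 2: holes at every scale.** If a square violates (4.3), round the three images to points $w_1,w_2,w_3\in\omega\mathbb Z^2\cap\Omega$. There are at most $CN^{24}$ such triples. Fix one, and let $Z$ be the union of the remaining squares that give rise to it.

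The matrix $A=(w_2-w_1,\ w_3-w_1)$ satisfies $|\det A|\ge N^{-3}/2$. The norm $\|x\|=|A^{-1}x|$ therefore satisfies $|x|/8\le\|x\|\le16N^3|x|$. Put $\eta'=16N^3\eta$. We claim that, in this norm,

> $(*)$ for $x_0\in Z$ and $100\eta'\le R\le R_0/8$, the ball of radius $3R$ about $x_0$ contains a ball of radius $R/5$ that misses $Z$.

Choose $x$ in the same square as $x_0$ with $|T(x)-w_1|\le\omega$. Use coordinates with origin $x$ and with the columns of $A$ as basis. Stop the path from Step 1 when its norm first reaches $R$, and parameterize it as $z(\alpha)$, $0\le\alpha\le1$. After exchanging $w_2$ and $w_3$ if necessary, the second coordinate of $z(1)$ is $\pm R$.

Suppose that some $y\in Q$ within distance $R/4$ of $(-2R,\pm R/2)$ satisfies $|T(y)-w_2|\le\omega$. On $[0,1]\times[R/2,4R]$ consider
$$
G(\alpha,s)=y+sT^s(y)-z(\alpha)-sT^s(z(\alpha))=y-z(\alpha)+s\big((1,0)+E(\alpha,s)\big).
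$$
Here $\|E\|\le16N^3(3\omega+2\varepsilon)\le1/100$.

The first coordinate of $y-z(\alpha)$ lies in $[-13R/4,-3R/4]$. Hence the first coordinate of $G$ is negative for $s=R/2$ and positive for $s=4R$. The second coordinate of $y-z(\alpha)$ has opposite signs at $\alpha=0$ and $\alpha=1$, with modulus at least $R/4$. Since $s\|E\|\le R/25$, the second coordinate of $G$ also has opposite signs on these two sides. By the Poincaré–Miranda theorem, $G$ has a zero. As $y\ne z(\alpha)$, this contradicts (2.2).

Every point of $Z$ is within distance $\eta'$ of some $y\in Q$ with $|T(y)-w_2|\le\omega$. The ball of radius $R/5$ about $(-2R,\pm R/2)$ therefore misses $Z$, which proves $(*)$.

**Step 3: area.** In the coordinates given by $A$, consider a square of side $10R$, with $R$ in the range of $(*)$. Divide it into $100\times100$ subsquares. At least one of them misses $Z$. This is clear if $Z$ misses the concentric square of side $R$. Otherwise, apply $(*)$ at a point of $Z$ in that square.

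Start with the grid of side $R_0$ and subdivide for as long as $(*)$ applies. Each generation removes a fraction at least $10^{-4}$ of the remaining area. Thus $|Z|\le C(\eta'/R_0)^c\le C(N^8\eta)^c$ with an absolute $c>0$. The sum over $CN^{24}$ triples is at most $C/N$ when $L\ge8+25/c$. ∎

## 5 Neural network lower bounds

### 5.1 From a straight flow to a hash collision

Call an $\eta$-cube *mixed* if its image under $T$ meets at least three clusters $Y_h$.

**Proposition 5.1.** *Let $f$ be $\varepsilon$-straight, with $\mathrm{cost}_\varepsilon(f)\le S$ and $\mathrm{TV}(T_\sharp\rho,\nu)\le1-\beta$. Suppose that the mixed cubes have total volume at most $C/N$. Then a randomized circuit of size $\mathrm{poly}(S,n)$, given a uniform $r$ and $H(r)$, finds $r'\ne r$ with $H(r')=H(r)$ with probability at least $4^{-d}\beta^2/2-C'/N$.*

*Proof.* Write $\hat f$ for the output of the circuit evaluating $f$. The procedure is as follows.

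1. Draw $y$ uniformly from $P_r$. This requires only $r$ and $H(r)$.
2. Step backward: $\hat x=y-\hat f(y,1)$.
3. Draw $x'$ uniformly from $B(\hat x,2\eta)$.
4. Step forward and decode: $r'=D(x'+\hat f(x',0))$.

If $y=T(x)$ with $x\in Q$, then $|\hat x-x|\le2\varepsilon$. The ball in step 3 thus contains the $\eta$-cube of $x$. If $x'\in Q$ and $T(x')$ lies in a piece, then step 4 returns the index of that piece, by (3.2).

Define a measure $\mu\le\rho$ by requiring $T_\sharp\mu$ to be the restriction of $T_\sharp\rho\wedge\nu$ to $\bigcup_rP_r$. By (3.1), its mass is at least $\beta-2/N$. The law of $y$ dominates the restriction of $\nu$ to the pieces. Hence, for each $\eta$-cube $\Delta$, the law of $(T^{-1}(y),x')$ dominates $(4\eta)^{-d}\mu\otimes\mu$ on $\Delta\times\Delta$.

Put $\mu_{\Delta,r}=\mu(\Delta\cap T^{-1}(P_r))$. The success probability is then at least
$$
(4\eta)^{-d}\Bigg[\sum_{\Delta,h}\Big(\sum_{r:H(r)=h}\mu_{\Delta,r}\Big)^2-\sum_{\Delta,r}\mu_{\Delta,r}^2\Bigg].
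$$
The unmixed cubes contribute at most $2\eta^{-d}$ nonzero inner sums to the first term, and these add up to at least $\beta-C'/N$. By Cauchy–Schwarz, the first term is at least $\frac12\eta^d(\beta-C'/N)_+^2$. Since $\mu_{\Delta,r}\le1/M$, the second term is at most $1/M\le\eta^d/N$. This gives the stated probability, after enlarging $C'$.

It remains to use finite precision. The circuit $\hat f$ reads at most $S$ binary places, and $y$ has density at most $2M^d$. Computing with $O(S+m)$ places therefore gives the correct first $S$ places of $y$, except with probability $1/N$. The required digits of $x'$ can be sampled exactly, since the ball in step 3 is then a box with dyadic corners and side $4\eta$. The remaining rounding errors are below $\varepsilon$ and are absorbed by the margins in step 3 and in (3.2). ∎

### 5.2 The separation

**Theorem 5.2.** *Let $d\ge2$ and let Assumption 2.4 hold. Build the targets from the functions $H$ of Lemma 2.5, with $g$ as in Proposition 3.1. Recall that $\varepsilon=2^{-\Theta(n)}$.*

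*(i) For either target, a network of size $\mathrm{poly}(n)$ with two-segment trajectories achieves KL and total variation error at most $\varepsilon$.*

*(ii) For either target, the objective $J$ attains its minimum, zero.*

*(iii) Fix $b>0$. Let $f_n$ be $\varepsilon$-straight fields whose time-one maps satisfy one of the following conditions:*

- *(a) $\mathrm{KL}(T_\sharp\rho\,\|\,\pi^\Gamma)\le b\log n$;*
- *(b) $d=2$ and $\mathrm{TV}(T_\sharp\rho,\pi)\le1-n^{-b}$, where $\pi$ is either target.*

*Then $\mathrm{cost}_\varepsilon(f_n)=n^{\omega(1)}$. In particular, any networks within $\varepsilon/2$ of $f_n$ along its trajectories have size $n^{\omega(1)}$. This includes $f_n$ itself if it is a network.*

*Proof.* Parts (i) and (ii) follow from Propositions 3.1 and 3.2 and from (3.3).

For (iii), suppose that $\mathrm{cost}_\varepsilon(f_n)\le n^k$ for some $k$ and infinitely many $n$. In both cases, (2.1) and (3.3) give $\mathrm{TV}(T_\sharp\rho,\nu)\le1-\beta$ with $\beta=n^{-b}/4$. We check that the mixed cubes have volume at most $C/N$.

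In case (a), finiteness of the divergence gives $T_\sharp\rho(\Gamma)=1$. Since $T$ is continuous and $\Gamma$ is closed, $T(Q)\subset\Gamma$. Lemma 2.3(b) with $S=N\ge n^k$ supplies the other hypothesis of Theorem 4.2, because $8\varepsilon+2^{-N}\le\delta$. First coordinates in distinct clusters differ by more than $1/(2N)$, so Theorem 4.2 bounds the volume of the mixed cubes.

In case (b), three points in distinct clusters have determinant at least $2N^{-3}-C\delta\ge N^{-3}$ in modulus, by Vandermonde's formula. Theorem 4.3 therefore gives the same bound.

Proposition 5.1 now yields polynomial-size circuits that find a second preimage with probability at least $cn^{-2b}$, for infinitely many $n$. This contradicts Lemma 2.5. ∎

**Remark 5.3.** The proof uses the circuit only to evaluate $T$ and $T^{-1}$. Reparameterizing time, or computing these maps with polynomially many solver steps, therefore does not avoid the bound. On the other hand, $\Psi$ and $\Psi^{-1}$ are networks of polynomial size on $\Omega$. So these targets do have small invertible one-step generators, and the cost comes from requiring the straight-line interpolation to be free of collisions.

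**Remark 5.4.** The reduction has polynomial overhead. If second preimages of $H$ cannot be found with constant probability by circuits of size $2^{cn}$, the same proof gives $\mathrm{cost}_\varepsilon(f_n)\ge\varepsilon^{-c'}$ at bounded KL error. A polynomial dependence on $1/\varepsilon$, as in the bounds of MRZ, is then necessary even for targets generated at size $\mathrm{poly}(\log1/\varepsilon)$.

## 6 An unconditional bound with an oracle

Now let $H$ be uniformly random, and let $g$ interpolate linearly between the intervals $I_r$. Define $\mathrm{cost}^H_\varepsilon$ by also allowing gates that evaluate $H$. The two-segment field $F$ can be evaluated with two such gates and $\mathrm{poly}(n)$ ordinary ones. In this section constants may depend on $d$ and $\beta$.

**Theorem 6.1.** *For $d\ge2$ and $\beta>0$ there is $c_0>0$ such that, for large $n$, the following holds with probability at least $1-e^{-N}$ over $H$. Every straight field $f$ with $\mathrm{TV}(T_\sharp\rho,\pi)\le1-\beta$, for either target, satisfies*
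$$
\mathrm{cost}^H_\varepsilon(f)>c_0\,2^n .
$$

The idea is that a circuit must decide to query $r$ before it learns the direction $\gamma(H(r)/N)$. The region of space-time where it queries $r$ must then have room for trajectories in many directions, and so cannot be small.

*Proof.* **Step 1: straight flows occupy volume.** Suppose that $f$ is straight and satisfies the total variation bound. Choose $C_r\subset Q\cap T^{-1}(P_r)$ of volume $\min\{|Q\cap T^{-1}(P_r)|,1/M\}$. By (3.1) and (3.3), $\sum_r|C_r|\ge\beta/2$.

For $s\in[0,1]$, the map $\Phi_s(x)=x+sT(x)$ is injective on $Q$ and sends $\bigcup_rC_r$ into $[-4,4]^d$. Put $j(x,s)=|\det(I+s\nabla T(x))|$. The area formula gives $\int_{\cup_r C_r}j(x,s)\,dx\le8^d$. For almost every $x$, the determinant is a polynomial in $s$ of degree at most $d$ with value one at zero. Remez's inequality therefore gives $|\{s\in[0,1]:j(x,s)<\kappa\}|\le4\kappa^{1/d}$.

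Hence there is $\kappa=\kappa(d,\beta)>0$ such that $\kappa\le j\le1/\kappa$ on a subset of $\bigcup_rC_r\times[0,1]$ of measure at least $\beta/4$. Define
$$
E_r=\{(\Phi_s(x),s):\ x\in C_r,\ s\in[0,1],\ \kappa\le j(x,s)\le1/\kappa\}.
$$
With $\alpha=\kappa\beta/16$, we have
$$
|E_r|\le\frac1{\kappa M},\qquad \sum_r|E_r|\ge4\alpha. \tag{6.1}
$$

**Step 2: a small set has room for few directions.** Call a measurable set $E\subset\mathbb R^d\times[0,1]$ an *$h$-stream* if there is a measure of mass at most $1/M$ on $Q\times Y_h$ with the following property. For almost every $s$, its image under $(x,v)\mapsto x+sv$ dominates $\kappa$ times Lebesgue measure on the slice of $E$ at time $s$. Since $j\le1/\kappa$, the set $E_r$ is an $H(r)$-stream.

If $v_0,\dots,v_d$ lie in distinct clusters, the vectors $(v_i,1)$ have determinant at least $cN^{-d^2}$ in modulus. By Lemma A.1, any $d+1$ streams with distinct labels intersect in measure at most $CN^dM^{-1-1/d}$.

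Call $h$ *admissible* for a set $W$ if some $h$-stream meets $W$ in measure at least $\alpha/M$. We claim that
$$
|W|\le B/M\quad\Longrightarrow\quad\#\{h\text{ admissible for }W\}\le(dB+1)/\alpha. \tag{6.2}
$$
Choose one such stream for each admissible $h$, and integrate the sum of their indicators over $W$. This sum is always at most $N$, and it is at most $d$ outside the $(d+1)$-fold intersections. The integral is thus at most
$$
dB/M+CN^{2d+2}M^{-1-1/d}\le(dB+1)/M,
$$
since $K>d(2d+2)$. This proves (6.2).

**Step 3: a correct circuit makes many values admissible.** Fix an oracle circuit of size at most $c_0N$. On input $(z,s)\in[-4,4]^d\times[0,1]$, run it at $(z/(1+s),s/(1+s))$ to obtain $\hat f$. Then query $H$ at $D((z+\hat f)/(1+s))$, if this is a valid index. The procedure makes at most $q=\lfloor c_0N\rfloor+1$ queries.

Let $U$ contain each $r$ independently with probability $p=1/(2q)$. For $r\in U$, let $W_r$ be the set of inputs on which the first query belonging to $U$ is $r$. These sets are disjoint. They depend only on the circuit, on $U$, and on the values of $H$ outside $U$. Put $B=4\cdot8^dq/(\kappa\alpha)$ and
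$$
\Lambda=\#\{r\in U:\ |W_r|\le B/M\ \text{and }H(r)\text{ is admissible for }W_r\}.
$$

Suppose that, for a given $H$, the circuit evaluates a field $f$ as in Step 1. For $z=\Phi_s(x)$ with $x\in C_r$, the point $(z+\hat f)/(1+s)$ is within $\varepsilon$ of $T(x)$. By (3.2), the procedure queries $r$ at every point of $E_r$. For each such point, the probability over $U$ that $r\in U$ and the point lies in $W_r$ is at least $p(1-p)^{q-1}\ge p/2$. By (6.1),
$$
\mathbb E_U\sum_{r\in U}|E_r\cap W_r|\ge2\alpha p .
$$
At most $8^dM/B$ indices have $|W_r|>B/M$, and they contribute at most $8^d/(\kappa B)=\alpha p/2$. Indices with $|E_r\cap W_r|<\alpha/M$ contribute at most $\alpha p$ in expectation. Every other index is counted by $\Lambda$ and contributes at most $1/(\kappa M)$. With $c_1=\kappa\alpha/4$, we conclude that
$$
\mathbb E_U\Lambda\ge2c_1pM. \tag{6.3}
$$

**Step 4: this is unlikely for every circuit.** Keep the circuit fixed and let $H$ be random. Condition on $U$ and on the values of $H$ outside $U$. By (6.2), $\Lambda$ is then a sum of at most $|U|$ independent indicators, each with mean at most $(dB+1)/(\alpha N)$. Choose $c_0\le1/2$ so small that this is at most $c_1/2$. Then
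$$
\mathbb E_{H,U}\,e^{\Lambda}\le\mathbb E_U(1+c_1)^{|U|}\le e^{c_1pM}.
$$
By the inequalities of Jensen and Markov, (6.3) holds with probability at most $e^{-c_1pM}$ over $H$. There are at most $e^{N^2}$ oracle circuits of size at most $N$, while $pM\ge N^{K-1}/2$. A union bound completes the proof. ∎

## 7 Discussion and future work

Straightening a flow reduces the number of solver steps, but Theorems 5.2 and 6.1 show that the remaining step can become far more expensive than the flow it replaces. For our targets, a single corner in each trajectory removes this cost. Under Assumption 2.4, no form of rectification, acceleration penalty or optimal transport training can make every small flow uniformly $\varepsilon$-straight with overhead polynomial in its size and in $\log1/\varepsilon$.

Three questions remain open. First, for $d\ge3$, Theorem 5.2 uses the fact that finite KL error confines the image to the tube. Our total variation bound in these dimensions needs the oracle and exact straightness. The planar argument does not extend directly, because thin disjoint pipes in $\mathbb R^3$ can carry particles in many directions through every small cube. Second, we treat exact minimizers, their uniform approximations, and fields with uniformly small acceleration. Fields whose acceleration is small only on average are not covered. Third, our dimension is fixed and the targets have exponentially fine features. It would be useful to know whether the separation persists when the dimension grows and the accuracy is only polynomially small.

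## Appendix A: Auxiliary results

*Proof of Lemma 2.5.* One-way functions imply universal one-way hash functions (Naor and Yung, 1989; Rompel, 1990; Haitner et al., 2010). Precisely, there are a polynomial $\ell$ and polynomial-time computable functions
$$
h_w:\{0,1\}^{4Kk}\to\{0,1\}^k,\qquad w\in\{0,1\}^{\ell(k)},
$$
with the following property. A polynomial-size adversary that first chooses $x$ and then receives a uniform key $w$ finds $x'\ne x$ with $h_w(x')=h_w(x)$ only with probability $k^{-\omega(1)}$. Define
$$
H(w,x_1,\dots,x_\ell)=(w,h_w(x_1),\dots,h_w(x_\ell)).
$$
Then $n=\ell(1+k)$ and $m=\ell(1+4Kk)\in[Kn,4Kn]$. A second preimage has the same key and gives a collision in some block. An adversary against $h$ can draw the blocks uniformly, commit to a random one of them, and then receive $w$. This loses only a factor $\ell$ in the success probability. ∎

The endpoint multilinear Kakeya inequality (Guth, 2010, Theorem 2), conjectured by Bennett, Carbery and Tao, states the following. Let $\mathcal T_0,\dots,\mathcal T_d$ be finite families of infinite cylinders of radius one in $\mathbb R^{d+1}$. Suppose that any choice of unit direction vectors, one from each family, has determinant at least $\theta$ in modulus. Then
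$$
\int\prod_{i=0}^d\Big(\sum_{\mathsf T\in\mathcal T_i}\mathbf 1_{\mathsf T}\Big)^{1/d}\le C\theta^{-1/d}\prod_{i=0}^d(\#\mathcal T_i)^{1/d}. \tag{A.1}
$$

**Lemma A.1.** *Let $\mu_0,\dots,\mu_d$ be measures on $Q\times\Omega$ of mass at most $1/M$. Suppose that $|\det((v_0,1),\dots,(v_d,1))|\ge\theta$ whenever $(x_i,v_i)\in\operatorname{supp}\mu_i$. Let $E\subset\mathbb R^d\times[0,1]$ be measurable. Suppose that, for each $i$ and almost every $s$, the image of $\mu_i$ under $(x,v)\mapsto x+sv$ dominates $\kappa$ times Lebesgue measure on the slice of $E$ at time $s$. Then*
$$
|E|\le C\theta^{-1/d}(\kappa M)^{-1-1/d}.
$$

*Proof.* For $\lambda>0$, put $\varphi_i^\lambda(z,s)=(2\lambda)^{-d}\mu_i\{(x,v):|x+sv-z|\le\lambda\}$. If each $\mu_i$ consists of finitely many equal atoms, rescaling (A.1) to cylinders of radius $\sqrt d\,\lambda$ gives
$$
\int\prod_{i=0}^d(\varphi_i^\lambda)^{1/d}\,dz\,ds\le C\theta^{-1/d}M^{-1-1/d},
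$$
because the powers of $\lambda$ cancel. For general $\mu_i$, apply this to empirical measures and use the law of large numbers and Fatou's lemma. By the Lebesgue density theorem, $\liminf_{\lambda\to0}\varphi_i^\lambda\ge\kappa$ almost everywhere on $E$. A second application of Fatou's lemma gives the claim. ∎

## References

P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

S. Bianchini and L. Talamini. Measure preserving maps with bounded total variation. arXiv:2603.18819, 2026.

R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

A. De, L. Trevisan and M. Tulsiani. Time space tradeoffs for attacks against one-way functions and PRGs. *CRYPTO*, 2010.

L. Dinh, J. Sohl-Dickstein and S. Bengio. Density estimation using Real NVP. *ICLR*, 2017.

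V. Divol, J. Niles-Weed and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.

C. Finlay, J.-H. Jacobsen, L. Nurbekyan and A. Oberman. How to train your neural ODE: the world of Jacobian and kinetic regularization. *ICML*, 2020.

S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

L. Guth. The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture. *Acta Mathematica* 205, 2010. Theorem numbering as in arXiv:0811.2251.

I. Haitner, T. Holenstein, O. Reingold, S. Vadhan and H. Wee. Universal one-way hash functions via inaccessible entropy. *EUROCRYPT*, 2010.

J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.

C.-C. Lin, A. Jaech, X. Li, M. Gormley and J. Eisner. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.

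X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.

Y. Marzouk, Z. Ren, S. Wang and J. Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. *Journal of Machine Learning Research* 25, 2024.

Y. Marzouk, Z. Ren and J. Zech. Distribution learning via neural differential equations: minimal energy regularization and approximation theory. arXiv:2502.03795, 2025.

M. Naor and M. Yung. Universal one-way hash functions and their cryptographic applications. *STOC*, 1989.

L. Nurbekyan, A. Iannantuono and A. Oberman. No-collision transportation maps. *Journal of Scientific Computing* 82, 2020.

D. Onken, S. Wu Fung, X. Li and L. Ruthotto. OT-Flow: fast and accurate continuous normalizing flows via optimal transport. *AAAI*, 2021.

T. Pham, S. Roy, A. Rinaldo and P. Sarkar. Setting things straight: on the straightness and non-straightness of two-step rectified flow. arXiv:2610.36090, 2026.

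J. Rompel. One-way functions are necessary and sufficient for secure signatures. *STOC*, 1990.

M. J. Song. Cryptographic hardness of score estimation. arXiv:2404.03272, 2024.

B. Taşkesen, S. Shafieezadeh-Abadeh and D. Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. *Mathematical Programming* 199, 2023.

P. Tsimpos, Z. Ren, J. Zech and Y. Marzouk. Optimal scheduling of dynamic transport. *COLT*, 2025. arXiv:2504.14425.

P. Tsimpos, D. Sharp and Y. Marzouk. One-step generative flows from unpaired data: existence and obstructions. arXiv:2604.15439, 2026.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
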